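# Equilibrium Selection in Polyhedral Games via Perturbed Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which equilibria are selected in polyhedral games when players call a best-response oracle on randomly perturbed utilities. With an independent Gumbel shock for every pure strategy this is logit dynamics, which concentrates on the potential maximizers as the noise vanishes. An oracle, however, accepts only linear shocks, such as shocks on edges or on sequences. We show that some linear noise selects the potential maximizers in all potential games on a polytope $P$ if and only if $P$ is 2-level, that is, affinely isomorphic to a polytope $\{x\ge0: Ax=b\}$ with 0/1 vertices. Independent Gumbel shocks succeed on sequence-form, path and bipartite matching polytopes. On the matchings or spanning trees of a large complete graph every noise fails, however it is correlated. We also characterize the noises that succeed, and determine the loss on all other polytopes: the radius–coradius theorem survives with an extra factor, whose optimal value is the reciprocal of an affine-invariant facial distance.

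## 1 Introduction

A game may have many equilibria, and noisy learning is a standard way to choose among them. In *logit dynamics*, players take turns choosing strategies with probabilities exponential in their utilities. In a potential game, play concentrates on the global maximizers of the potential as the noise vanishes (Blume, 1993). In a common-payoff game, these are the optimal profiles.

Logit choice is a best response after each pure strategy receives its own Gumbel shock. In a polyhedral game, the pure strategies are the vertices of a polytope, and there may be exponentially many. The natural shocks then act on coordinates, and strategies that share coordinates share shocks. Linear shocks are also the only ones that can be passed to a best-response oracle.

Chakrabarti, Farina and Kroer (2023) study learning in polyhedral games through such oracles. Two separate parts of their paper prompt our question. To control the cost of away-step Frank–Wolfe, they bound the facial distance of polytopes $\{x\ge0:Ax=b\}$, with 0/1 vertices as the main case. As an experimental baseline, they add Gumbel noise to the coordinates, citing its correspondence with multiplicative weights. We ask:

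> On which polytopes can a perturbed best response select the same equilibria as logit choice?

The answer is exactly the 0/1 case of their facial-distance theorem, up to affine isomorphism. On that class their baseline noise works, and outside it no noise does.

### 1.1 Contributions

**Theorem 1** (Informal; see Theorems 3–5). *Perturbed best responses can select the potential maximizers in all potential games on $P$ if and only if $P$ is 2-level. A noise succeeds exactly when the log-probability of each mistake is asymptotically proportional to the utility it forgoes.*

To treat other polytopes we introduce a condition number $\kappa(P)\ge1$. It is at most the ratio of diameter to facial distance, and it equals 1 exactly on 2-level polytopes.

**Theorem 2** (Informal; see Theorem 6). *A suitable noise selects every strict equilibrium whose radius exceeds $\kappa(P)$ times its coradius. When $\kappa(P)>1$, no noise achieves a smaller factor, even in two-player common-payoff games.*

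| Strategy polytope | $\kappa$ | Selection of potential maximizers |
|---|---|---|
| Simplex | $1$ | logit dynamics (Blume, 1993) |
| Sequence form; $s$–$t$ paths in a DAG | $1$ | Gumbel shocks on coordinates |
| Bipartite matchings | $1$ | Gumbel shocks on edges and slacks |
| Matchings of $K_n$, $n\ge5$ | $3/2$ | impossible |
| Spanning trees of $K_n$, $n\ge7$ | $\Theta(n)$ | impossible |

*Table 1: Selection with one oracle call per revision. All rows after the first are proved here.*

### 1.2 Related Work

**Stochastic stability.** We use the tree method of Freidlin and Wentzell (1984) and Young (1993). The radius–coradius theorem is due to Ellison (2000), and its logit version to Alós-Ferrer and Netzer (2010). It is well known that selection depends on the form of the noise (Bergin and Lipman, 1996; Blume, 2003). The closest earlier work is that of Dokumacı and Sandholm (2011), who compute the decay rates of mistakes under Gaussian shocks to each action. In these models the actions are listed explicitly, so logit noise is always available. Our obstruction comes from the strategy polytope and applies to all noises at once. Kleer (2021) studies sampling from the logit stationary distribution in congestion games.

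**Perturbed linear optimization.** Kalai and Vempala (2005) analyze perturbed leaders by shifting the noise density, an argument we reuse. Hazan et al. (2016) use expectations of low-dimensional Gumbel perturbations to bound partition functions and build Gibbs samplers. We also use the solution of inverse linear programs by reduced costs (Ahuja and Orlin, 2001) and the $K$-norm distribution (Hardt and Talwar, 2010).

**Polytope conditioning.** Facial distance is due to Peña and Rodríguez (2019). Peña and Wirth (2026) give calculus rules for it, and Deza et al. (2026) compare it with the diameter. The representation of 2-level polytopes by their slacks is standard (Sullivant, 2006; Gouveia, Parrilo and Thomas, 2010). We know of no earlier link between these notions and equilibrium selection.

## 2 Notation and Preliminaries

Let $P\subset\mathbb R^n$ be a polytope of positive dimension with vertex set $V$, and let $E=\operatorname{span}(P-P)$. Utility vectors with the same projection onto $E$ are identified. On $E$ we use the dual norms
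$$\|\theta\|_w=\max_{x,y\in P}\langle\theta,x-y\rangle,\qquad \|y\|_P=\min\{\lambda\ge0:y\in\lambda(P-P)\}.$$
The *gap* of a vertex is $\Delta_\theta(v)=\max_{x\in P}\langle\theta,x-v\rangle$, and its normal cone is $\mathcal N_v=\{\theta:\Delta_\theta(v)=0\}$.

### 2.1 Perturbed Best Responses

The oracle $\mathrm{BR}(\theta)$ returns a vertex maximizing $\langle\theta,\cdot\rangle$, with any fixed measurable tie-breaking rule. A *noise* is an arbitrary random vector $\xi$ whose law does not depend on $\theta$. We write
$$q_\theta(v)=\Pr[\mathrm{BR}(\theta+\xi)=v],\qquad T(\Lambda)=\Pr[\|\xi\|_w\ge\Lambda].$$
A standard Gumbel variable $G$ has density $\exp(-t-e^{-t})$ and satisfies $\mathbb E e^{aG}=\Gamma(1-a)$ for $a<1$.

### 2.2 Game-Theoretic Notions

In a *polyhedral game*, each of $N$ players has a polytope $P_i$, and utilities are affine in each player's strategy. It is a *potential game* with potential $\Phi$ if $u_i-\Phi$ does not depend on player $i$'s strategy, for every $i$.

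The dynamics are a Markov chain on profiles of vertices. At each step a uniformly random player, facing utility vector $\theta$, draws fresh noise and moves to $\mathrm{BR}(\theta+\xi)$. Logit dynamics instead choose $v$ with probability proportional to $e^{\beta\langle\theta,v\rangle}$. We denote their stationary distribution by $\pi^{\rm logit}_\beta$. In a potential game, detailed balance gives $\pi^{\rm logit}_\beta\propto e^{\beta\Phi}$.

**Definition 1.** A sequence of noise laws $(\mu_m)$ *selects on $P$* if the following holds in every potential game in which all players have polytope $P$. When all use $\mu_m$, the least mass that a stationary distribution gives to $\arg\max\Phi$ tends to 1.

The *waste* of a unilateral move is the gap of the vertex chosen. Let $W(s,s')$ be the least total waste of a path from profile $s$ to profile $s'$. The *radius* and *coradius* of a strict equilibrium $s^*$ are
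$$R=\min\{W(s^*,s):W(s,s^*)>0\},\qquad CR=\max_sW(s,s^*),$$
with $\min\emptyset=\infty$. Logit dynamics concentrate on $s^*$ whenever $R>CR$.

We use the *tree formula* (Freidlin and Wentzell, 1984, Chapter 6). In a finite irreducible chain, $\pi(s)$ is proportional to the total weight of the spanning trees directed toward $s$. The weight of a tree is the product of its transition probabilities.

### 2.3 Facial Distance and 2-Level Polytopes

Let $D$ be the Euclidean diameter of $P$. The facial distance $\delta$ is the least Euclidean distance between a nonempty proper face $F$ and $\operatorname{conv}(V\setminus F)$. The *slack* $\sigma_F$ of a facet is the affine function on $P$ that vanishes on $F$ and has maximum 1. The polytope is *2-level* if all slacks are 0 or 1 at all vertices.

## 3 An Affine-Invariant Facial Distance

Proofs for this section are in Appendix A.

**Definition 2.** The number $\kappa(P)$ is given by
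$$1/\kappa(P)=\min\{\|x-v\|_P:\ v\in V,\ x\text{ lies in a face of }P\text{ not containing }v\}.$$

It compares the size of a mistake with the smallest shock that can cause it,
$$r_\theta(v)=\min\{\|z\|_w:\theta+z\in\mathcal N_v\}.$$

**Lemma 1.** *For all $\theta$ and $v$, $\Delta_\theta(v)\le r_\theta(v)\le\kappa(P)\Delta_\theta(v)$. The constant $\kappa(P)$ is the least possible.*

For example, take the trapezoid with vertices $(0,0),(2,0),(0,1),(1,1)$ and $\theta=(-1,0)$. The vertex $(1,1)$ has gap 1. Any shock that makes it as good as $(0,1)$ also makes $(2,0)$ as good as $(0,0)$, which overturns a gap of 2. Our lower bounds exploit this mismatch.

**Proposition 1.** *We have $\kappa(P)\le D/\delta$ and $\kappa(P)\le\max 1/\sigma_F(v)$, where the maximum is over facets $F$ and vertices $v\notin F$. Moreover, the following are equivalent:*

1. *$\kappa(P)=1$.*
2. *$P$ is 2-level.*
3. *$P$ is affinely isomorphic to a polytope $\{x\ge0:Ax=b\}$ with 0/1 vertices.*

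Having 0/1 vertices is not enough.

**Proposition 2.** *Every matching polytope has $\kappa\le3/2$, with equality for $K_n$ when $n\ge5$. For $n\ge4$, the spanning tree polytope of $K_n$ has $\lfloor(n-1)/3\rfloor\le\kappa\le n-2$.*

## 4 Equilibrium Selection using Perturbed Best Responses

Proofs for this section are in Appendices B–D. We first identify the noises that select. A sequence of laws *has logit exponents* if there are $\beta_m\to\infty$ such that
$$-\beta_m^{-1}\log q^{(m)}_\theta(v)\longrightarrow\Delta_\theta(v)\qquad\text{for all }\theta,v.$$

**Theorem 3.** *A sequence of noise laws selects on $P$ if and only if it has logit exponents. Moreover, suppose the players of any polyhedral game use sequences with logit exponents and a common $\beta_m$. Then, for large $m$, the stationary distribution is unique, and*
$$\log\pi_m(s)=\log\pi^{\rm logit}_{\beta_m}(s)+o(\beta_m)\qquad\text{for every profile }s.$$

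Thus a noise that selects in potential games agrees with logit dynamics, on the exponential scale, in all games. Next we consider the Gumbel baseline.

**Theorem 4.** *Let $P\subset\mathbb R^n$ have 0/1 vertices, let $G$ have independent standard Gumbel coordinates, and let $\tau_m\downarrow0$. The noises $\tau_mG$ select on $P$ if and only if $P=\{x\ge0:Ax=b\}$ for some $A,b$. In that case one can take $\beta_m=1/\tau_m$, and at every noise level $\tau$,*
$$q_{\theta+\ell}(v)\ge e^{-\Delta_\ell(v)/\tau}\,q_\theta(v)\qquad\text{for all }\theta,\ell,v.\tag{1}$$

Multiplicative weights over the vertices, with step size $1/\tau$, satisfies the same inequality (1). Allowing arbitrary noise gives our main characterization.

**Theorem 5.** *Some sequence of noise laws selects on $P$ if and only if $P$ is 2-level.*

### 4.1 Beyond 2-Level Polytopes

**Theorem 6.**

*(a) In any polyhedral game, let each player use noise $\tau\xi$, where $\xi$ has density proportional to $\exp(-\|\xi\|_w)$ on that player's space $E$. Put $\kappa=\max_i\kappa(P_i)$. Every strict equilibrium $s^*$ with $R>\kappa\cdot CR$ satisfies $\pi_\tau(s^*)\to1$ as $\tau\to0$.*

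*(b) Let $1\le K<\kappa(P)$. There are $c>0$ and finitely many two-player common-payoff games on $P\times P$ with the following properties. Each has a unique optimal profile $s^*$, which satisfies $R>K\cdot CR$. Whatever noise laws the two players use, one of the games has a stationary distribution with $\pi(s^*)\le1-c$.*

The two laws in (b) may differ and need no moments or densities. With more players, one game defeats every shared law.

**Corollary 1.** *If $P$ is not 2-level, then for every $\varepsilon>0$ there is a common-payoff game on copies of $P$ with the following property. For every noise law shared by the players, some stationary distribution gives the unique optimal profile mass at most $\varepsilon$.*

## 5 Examples and Discussion

Sequence-form polytopes and path polytopes of DAGs satisfy the condition of Theorem 4. In a common-payoff extensive-form game with perfect recall, one Gumbel shock per sequence therefore selects the optimal profiles. In an acyclic network congestion game, one shock per edge selects the minimizers of the cost potential. Bipartite matchings need a slack coordinate for each degree constraint.

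The sign of a shock matters. Take three parallel links and subtract independent exponential delays of mean $\tau$ from their utilities. The third link is chosen with probability $e^{-1/\tau}/3$ at $\theta=(1,0,0)$, and $e^{-2/\tau}/3$ at $\theta=(1,1,0)$. Its gap is 1 in both cases, so by Theorem 3 this noise does not select.

The results have two limits. The selection guarantees concern vanishing noise, and we claim no polynomial bound on $1/\tau$ or on the mixing time. The lower bounds concern shocks drawn independently of current play. They do not apply to rules that use the incumbent strategy, such as a Metropolis walk on the edges of $P$.

## 6 Conclusions

Linear payoff shocks can reproduce the equilibrium selection of logit dynamics exactly on 2-level polytopes. Elsewhere, the sharp loss in the radius–coradius theorem is a form of the facial distance that governs Frank–Wolfe methods. It remains open how small the noise must be, as a function of the size of the game, before selection takes effect.

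## A Facial Distance Proofs

**Proof of Lemma 1.** The polar of $\mathcal N_v$ is $C_v=\operatorname{cone}(P-v)$. Duality for the distance to a cone gives
$$r_\theta(v)=\max\{\langle\theta,y\rangle:y\in C_v\cap(P-P)\}.$$
The gap is the same maximum over the subset $P-v$, so $\Delta_\theta(v)\le r_\theta(v)$. Comparing support functions, $r_\theta(v)\le K\Delta_\theta(v)$ holds for all $\theta$ exactly when $C_v\cap(P-P)\subseteq K(P-v)$.

Consider a ray from $v$ in a direction of $C_v$, and let $x$ be its last point in $P$. In that direction the inclusion says $1/\|x-v\|_P\le K$. A point is such a last point exactly when some facet inequality is tight there and slack at $v$. These are the points of the faces not containing $v$. ∎

**Proof of Proposition 1.** Let $x$ lie in a face missing $v$, and hence in a facet $F$ missing $v$. Then
$$\delta\le\|x-v\|_2\le D\|x-v\|_P,\qquad \sigma_F(v)=\sigma_F(v)-\sigma_F(x)\le\|x-v\|_P.$$
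This proves both bounds.

(1)⇒(2). Take $x$ in the relative interior of a facet $F$, and a vertex $v\notin F$. Since $\|v-x\|_P=1$, some $\theta$ has $\|\theta\|_w=\langle\theta,v-x\rangle=1$. So $x$ minimizes $\theta$ on $P$ and $v$ maximizes it. The minimizing face must be $F$. Hence $\langle\theta,\cdot-x\rangle=\sigma_F$ and $\sigma_F(v)=1$.

(2)⇒(3). The map $x\mapsto(\sigma_F(x))_F$ is affine and injective on $\operatorname{aff}P$. It sends $P$ onto the nonnegative part of an affine subspace, and vertices to 0/1 vectors.

(3)⇒(1). In this representation every facet slack is a coordinate, so the second bound gives $\kappa\le1$. Also $\kappa\ge1$ always, and $\kappa$ is affine invariant. ∎

**Proof of Proposition 2.** If $Q$ is a face of $P$, then $\kappa(P)\ge\kappa(Q)$, because $Q-Q\subseteq P-P$. We use Edmonds' descriptions of the two polytopes (see Schrijver, 2003). Write $x[S]$ for the total weight of the edges inside a node set $S$.

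*Matchings.* The constraints are nonnegativity, degree at most 1, and $x[S]\le(|S|-1)/2$ for odd $S$. Suppose one is tight at $x$ and slack at $v$. Slacks of the first two kinds are 0 or 1 at vertices, and give $\|x-v\|_P\ge1$.

For an odd set $S$ and $u\in S$, put $g_u(x)=1-\sum_{w\in S}x_{uw}\in[0,1]$. The sum $\sum_{u\in S}g_u$ equals 1 at $x$ and an odd number $j\ge3$ at $v$. Sum $g_u$ only over the $j$ nodes with $g_u(v)=1$. The resulting function takes values in $[0,j]$, equals $j$ at $v$, and is at most 1 at $x$. Therefore $\|x-v\|_P\ge(j-1)/j\ge2/3$.

For equality it suffices to treat $K_5$. Let $v$ be a single edge, let $\mathbf t$ indicate the triangle on the other three nodes, and let $\mathbf c$ indicate the remaining six edges. The points
$$v+\tfrac13\mathbf t,\qquad \tfrac13\mathbf c,\qquad \tfrac13\mathbf t+\tfrac16\mathbf c$$
are averages of two-edge matchings. So $x=\frac23(v+\frac13\mathbf t)+\frac13(\frac13\mathbf c)$ lies in the face of maximum matchings, which misses $v$. Finally,
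$$\tfrac32(x-v)=(\tfrac13\mathbf t+\tfrac16\mathbf c)-\tfrac12v\in P-P.$$

*Spanning trees.* The inequalities are $x\ge0$ and $x[S]\le|S|-1$ for proper nonempty $S$. Their unnormalized slacks at vertices are integers at most $n-2$, which gives the upper bound.

For the lower bound we may pass to a face and assume $n=3k+1$. The case $k=1$ is trivial, so let $k\ge2$. Let $v$ be the path $a_1\cdots a_kp_0\cdots p_kb_1\cdots b_k$. Let $x$ be the average of the trees obtained from $v$ by adding one edge $a_ib_j$ and deleting one edge $p_{l-1}p_l$. The constraint for $S=\{a_1,\dots,a_k,p_0,p_k,b_1,\dots,b_k\}$ is tight at $x$ and slack at $v$.

For a permutation $\rho$, consider the forest $\{a_lp_{l-1},\,b_{\rho(l)}p_l:l\le k\}$. Adding either $\{a_lb_{\rho(l)}:l\le k\}$ or $\{p_{l-1}p_l:l\le k\}$ makes it a spanning tree. The difference of these two trees, averaged over $\rho$, is $k(x-v)$. Hence $\|x-v\|_P\le1/k$. ∎

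## B Two Lemmas for Arbitrary Noise

The first lemma says that a large shock must cause a large mistake against one of finitely many utility vectors.

**Lemma 2.** *For $\Lambda>0$ and $\varepsilon\in(0,1)$ there are pairs $(\theta_l,v_l)$, $1\le l\le M$, such that each $\theta_l$ has a unique maximizer, $\Delta_{\theta_l}(v_l)\ge(1-\varepsilon)\Lambda$, and every noise satisfies*
$$T(\Lambda)\le\sum_{l=1}^M q_{\theta_l}(v_l).$$

*Proof.* Put $\alpha=\varepsilon/2$. Choose a finite $\alpha^2$-net of the unit sphere of $\|\cdot\|_w$ whose members have unique minimizers on $P$. Such vectors are dense in the sphere. List all pairs $(-(1-\alpha)\Lambda g,\,u)$ with $g$ in the net, $u\in V$, and gap at least $(1-\varepsilon)\Lambda$.

Suppose $\xi=\lambda\Lambda f$ with $\lambda\ge1$ and $\|f\|_w=1$, and take a net point $g$ within $\alpha^2$ of $f$. Then
$$\xi-(1-\alpha)\Lambda g=\Lambda\big[(\lambda-1+\alpha)f+(1-\alpha)(f-g)\big].$$
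Any vertex $u$ maximizing this vector has $\alpha\Delta_f(u)\le\alpha^2$. Since $\Delta_f(u)+\Delta_{-f}(u)=1$, it follows that $\Delta_{-g}(u)\ge1-\alpha-\alpha^2$. As $(1-\alpha)(1-\alpha-\alpha^2)\ge1-\varepsilon$, the pair $(-(1-\alpha)\Lambda g,u)$ is listed. A union bound finishes the proof. ∎

The second lemma sets two kinds of mistake against each other. Fix pairs $(\theta,v)$ and $(\theta',v')$ with gaps $\Delta$ and $\Delta'$, positive integers $k,k'$ with $0<k\Delta<k'\Delta'$, and $\Lambda>0$. Let $h$ be affine, with $h(v)=0$ and $h\ge1$ at every other vertex. Define $h'$ likewise for $v'$. Give $N=k+k'$ players the common payoff
$$\Phi=\sum_{i=1}^k\langle\theta,x_i-v\rangle+\sum_{j=1}^{k'}\langle\theta',y_j-v'\rangle-L\Big(\sum_ih(x_i)\Big)\Big(\sum_jh'(y_j)\Big),\tag{2}$$
where $L=\Lambda+k\|\theta\|_w+k'\|\theta'\|_w$. This game has three properties.

- **(G1)** If all $y_j=v'$, each $x$-player faces $\theta$. If all $x_i=v$, each $y$-player faces $\theta'$.
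- **(G2)** If some $x_i\ne v$, each $y$-player prefers $v'$ to every other vertex by at least $\Lambda$. The same holds with the two groups exchanged.
- **(G3)** The set $B=\arg\max\Phi$ consists of the profiles in which all $x_i=v$ and all $y_j$ maximize $\theta'$.

For (G3), note that these profiles have value $k'\Delta'$, profiles with all $y_j=v'$ have value at most $k\Delta$, and profiles with a nonzero penalty have negative value.

**Lemma 3.** *In game (2), let the $x$-players share one noise law, with $q=q_\theta(v)$. Let the $y$-players share a possibly different law, with $q'=q_{\theta'}(v')$ and $T=T(\Lambda)$. Every stationary distribution satisfies*
$$\pi(B)\,(q')^{k'}\le(2N)^{N+1}(q^k+T)\,(1-\pi(B)).$$
*If $q=T=0$, some stationary distribution has $\pi(B)=0$.*

*Proof.* Let $Y$ be the set of profiles with all $y_j=v'$. It is disjoint from $B$. Let $Y_i\subseteq Y$ contain the profiles in which exactly $i$ of the $x$-players are away from $v$, and put $\pi_i=\pi(Y_i)$.

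From $B$, the chain reaches $Y_0$ in $k'$ steps if the $y$-players revise in order and each chooses $v'$. Thus
$$\pi_0\ge\pi(B)(q'/N)^{k'}.\tag{3}$$

For $i<k$, the stationary flows into and out of $Y_{i+1}\cup\dots\cup Y_k$ are equal. By (G1), the inflow is at least $\pi_i(1-q)/N$. To leave this set, either an $x$-player moves to $v$ from a profile in $Y_{i+1}$, or a $y$-player leaves $v'$. By (G2), the latter requires $\|\xi\|_w\ge\Lambda$. The outflow is therefore at most $q\pi_{i+1}+T\pi(Y)$.

If $q\le1/2$, this gives $\pi_i\le2N(q\pi_{i+1}+T\pi(Y))$. Iterating,
$$\pi_0\le(2N)^k(q^k+kT)\,\pi(Y).$$
If $q>1/2$, the same bound follows from $\pi_0\le\pi(Y)$. Combining it with (3) and $\pi(Y)\le1-\pi(B)$ proves the inequality.

If $q=T=0$, the set $Y\setminus Y_0$ is closed, so it supports a stationary distribution. ∎

## C Radius–Coradius Proofs

**Proof of Theorem 6(a).** Choose $z$ with $\theta+z\in\mathcal N_v$ and $\|z\|_w\le\kappa\Delta_\theta(v)$. If $\tau\xi-z$ lies in the interior of $\mathcal N_v$, the oracle returns $v$. Shifting the density gives
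$$q_\theta(v)\ge e^{-\kappa\Delta_\theta(v)/\tau}q_0(v),$$
where $q_0(v)>0$ does not depend on $\tau$. Also $q_\theta(v)\le\Pr[\|\xi\|_w\ge\Delta_\theta(v)/\tau]$, and $\|\xi\|_w$ is a Gamma variable with shape $\dim E$ and rate 1. So the chain is irreducible, and a move of waste $\omega$ has probability between $e^{-(\kappa\omega+o(1))/\tau}$ and $e^{-(\omega-o(1))/\tau}$.

Let $U=\{s:W(s,s^*)=0\}$, and fix a tree on $U$ directed toward $s^*$ whose moves have zero waste. Take any spanning tree directed toward some $s\ne s^*$. Delete all its edges that start in $U$, and insert the fixed tree.

If $s\in U$, the result is a spanning tree directed toward $s^*$. The deleted edge out of $s^*$ has positive waste, because $s^*$ is strict. The inserted edges have none.

If $s\notin U$, also take a simple path from $s$ to $s^*$ of waste at most $CR$, stopped when it first enters $U$. Insert its edges in place of the existing edges with the same starting points. The result is again a spanning tree directed toward $s^*$. The deleted edges include a path from $s^*$ to the complement of $U$, whose waste is at least $R$. The inserted edges have waste at most $CR$.

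Since $R>\kappa\cdot CR$, in both cases the weight grows by a factor tending to infinity. There are finitely many trees, so $\pi_\tau(s)/\pi_\tau(s^*)\to0$. ∎

**Proof of Theorem 6(b).** By Lemma 1 and scaling, there is a pair $(\theta,v)$ with $r_\theta(v)=1$ and gap $0<\Delta<1/K$. Choose $\varepsilon$ with $K\Delta<1-\varepsilon$, and apply Lemma 2 with $\Lambda=1$. For each $l$, form game (2) with $(\theta',v')=(\theta_l,v_l)$ and $k=k'=\Lambda=1$. Taking both assignments of the two roles gives $2M$ games.

By (G3), each game has a unique optimum $s^*=(v,u')$, where $u'$ maximizes $\theta'$. It is therefore a strict equilibrium. From any profile, the $x$-player can move to $v$ with waste at most $\Delta$, after which the $y$-player moves to $u'$ with no waste. Thus $CR\le\Delta$.

Every profile in $\{v\}\times(V\setminus\{v'\})$ has a zero-waste path to $s^*$. By (G1) and (G2), leaving this set wastes at least $\min(\Delta',1)$. Hence $R\ge1-\varepsilon>K\cdot CR$.

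Now fix two noise laws, and let $p$ be the larger of their values of $T(1)$. Give the $y$-role to a player attaining $p$. By Lemma 2, some $l$ has $q'\ge p/M$. Since $r_\theta(v)=1$, we also have $q\le p$.

If $p=0$, Lemma 3 gives a stationary distribution with $\pi(s^*)=0$. Otherwise it gives $\pi(s^*)\,p/M\le128\,p\,(1-\pi(s^*))$. Take $c=1/(128M+1)$. ∎

**Proof of Corollary 1.** Apply Theorem 6(b) with $K=1$, and choose $J$ with $(1-c)^J\le\varepsilon$. Take $J$ copies of each game on disjoint pairs of players, and add the payoffs. Each step updates one uniformly chosen pair according to its own chain, so a product of stationary distributions is stationary. For any shared law, $J$ of the factors can be chosen to give their optimum mass at most $1-c$. ∎

## D Selection Proofs

**Proof of Theorem 3.** *Sufficiency.* Under logit exponents, a move of waste $\omega$ has probability $\exp(-\beta_m(\omega+o(1)))$. The same holds for logit dynamics. Both chains are eventually irreducible, and the tree formula gives the stated comparison. In a potential game it yields
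$$\pi_m(s)=\exp\big(-\beta_m(\max\Phi-\Phi(s)+o(1))\big),$$
so the sequence selects.

*Necessity.* Suppose the sequence selects. In each game (2) we have $\pi(B)\to1$. By Lemma 3,
$$(q')^{k'}\le o(1)\,(q^k+T(\Lambda)),\qquad\text{and } q+T(\Lambda)>0\text{ for large }m.\tag{4}$$

Fix $(\theta,v)$ with gap $\Delta>0$, fix $k$, and put $\Lambda=3k\Delta$. The pairs from Lemma 2 with $\varepsilon=1/2$ have gaps larger than $k\Delta$. Apply (4) to each with $k'=1$, and sum:
$$T(\Lambda)\le o(1)\,(q^k+T(\Lambda)).$$
For large $m$, therefore, $T(\Lambda)\le q^k$, and so $q>0$. Substituting into (4), we obtain for any two pairs with positive gaps
$$(q')^{k'}=o(q^k)\qquad\text{whenever }k\Delta<k'\Delta'.\tag{5}$$

Taking the pairs equal, with $k=1$ and $k'=2$, shows that $q\to0$. Taking logarithms in (5) gives $\liminf(\log q'/\log q)\ge k/k'$ for every $k/k'<\Delta'/\Delta$. Exchanging the pairs shows that $\log q'/\log q\to\Delta'/\Delta$. Set $\beta_m=-(\log q)/\Delta$ for one fixed pair. This proves the required limit for all positive gaps.

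Finally, suppose $\Delta_\theta(v)=0$, and let $g$ be uniquely maximized at $v$. Then $q_\theta(v)\ge q_{\theta-\lambda g}(v)$ for every $\lambda>0$. By continuity, $\lambda$ can be chosen so that $v$ has any prescribed gap $\varepsilon>0$ at $\theta-\lambda g$. Hence $\limsup(-\beta_m^{-1}\log q_\theta(v))\le\varepsilon$ for every $\varepsilon>0$. ∎

**Proof of Theorem 4.** Ties have probability zero, and $q_0(v)>0$ does not depend on $\tau$. We start with two estimates.

Shifting the argument of the Gumbel density by $a\ge0$ multiplies it by at least $e^{-a}$. If $v$ uniquely maximizes $\theta+\xi$ and $\ell+z\in\mathcal N_v$, then $v$ uniquely maximizes $\theta+\ell+(\xi+z)$. Therefore
$$z\ge0,\ \ell+z\in\mathcal N_v\quad\Longrightarrow\quad q_{\theta+\ell}(v)\ge e^{-\|z\|_1/\tau}q_\theta(v).\tag{6}$$

For any $x\in P$, choosing $v$ requires $\tau\langle G,v-x\rangle\ge\langle\theta,x-v\rangle$. If $\lambda\ge0$ and $\lambda(v_i-x_i)<1$ for all $i$, Markov's inequality gives
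$$q_\theta(v)\le e^{-\lambda\langle\theta,x-v\rangle/\tau}\prod_i\Gamma\big(1-\lambda(v_i-x_i)\big).\tag{7}$$

Suppose $P=\{x\ge0:Ax=b\}$. By linear programming duality, $\ell=A^\top\nu-y$ for some $\nu$ and $y\ge0$ with $\langle y,u\rangle=\Delta_\ell(u)$ at every vertex $u$. Put $z_i=y_iv_i$. The vector $y-z$ is nonnegative and vanishes on the support of $v$, so $\ell+z\in\mathcal N_v$. Since $\|z\|_1=\Delta_\ell(v)$, (6) proves (1).

Apply (1) with $\theta=0$ for a lower bound on $q$. Apply (7), with $x$ a maximizer and any $\lambda<1$, for an upper bound. Together they give logit exponents with $\beta_m=1/\tau_m$, so the noises select by Theorem 3.

Conversely, suppose $P\ne\operatorname{aff}(P)\cap\mathbb R^n_{\ge0}$. Then some facet $F$ is not of the form $P\cap\{x_i=0\}$. Take $x$ in its relative interior and a vertex $v\notin F$. If $v_i-x_i=1$, then $P\cap\{x_i=0\}$ would be a proper face containing $x$, hence equal to $F$. So all $v_i-x_i<1$, and (7) holds for some $\lambda>1$. Choose $\theta$ maximized on $F$ with $\Delta_\theta(v)=1$. Then
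$$-\tau\log q_\theta(v)\ge\lambda-o(1).$$

Next take a nonconstant coordinate $i$, its unit vector $\mathbf e_i$, and a vertex $v'$ with $v'_i=1$. The pair $(-\mathbf e_i,v')$ also has gap 1, but (6) with $z=\mathbf e_i$ gives
$$-\tau\log q_{-\mathbf e_i}(v')\le1+o(1).$$
Equal gaps thus have unequal exponents. By Theorem 3 the noises do not select. ∎

**Proof of Theorem 5.** If $P$ is 2-level, apply Theorem 4 in the representation from Proposition 1, and pull the noise back to $P$.

Otherwise $\kappa(P)>1$. By Theorem 6(b) with $K=1$, each $\mu_m$ has a stationary distribution with $\pi(s^*)\le1-c$ in one of finitely many fixed games. Some game occurs for infinitely many $m$, so the sequence does not select. ∎
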